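# A short proof of the generalised conjunction rule under vacuous upper dual trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conflicting expert opinions have no conjunction, but they can still be aggregated by means of Troffaes's second-order model of trust. His main theorem says that, for monotonically increasing second-order gambles and upper dual trust equal to one, natural extension in this model reduces to a finite linear program. We prove this theorem by two elementary equivalences, which show that the feasible set does not depend on the second-order possibility space as long as that space contains all conjunctions. The dual form and the criterion for consistency follow by linear programming duality. For consistent models with upper dual trust equal to one, the same argument gives a finite program for the upper trust of any coherent lower prevision.

## 1. Introduction

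A modeller who consults several experts must turn their answers into one model. If the answers are coherent lower previsions [9], she can try to accept them all, and adopt the most conservative model that does so. This is the conjunction rule [2], and it fails when the experts contradict each other.

Troffaes [7] deals with such conflict by letting the modeller state how far she trusts each expert (see also [6]). Her statements are bounds on second-order probabilities, and the aggregate is derived from their natural extension. This is a linear program with one constraint for every coherent lower prevision. The main theorem of [7] says that the constraints at the finitely many conjunctions suffice, provided that the second-order gamble is monotonically increasing and all upper dual trust is one.

Our aim is a simpler proof of that theorem, under the same hypotheses. The only earlier proof known to us is the original one. It constructs a substitute conjunction for each lower prevision, and compares the two corresponding constraints term by term. We avoid this substitution by rewriting the constraints. Each of them bounds a sum of non-negative stakes by a single increasing function. To bound such a sum is to bound all its sub-sums, and each sub-sum needs to be tested at one point only.

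The model, Theorems 1 and 2, and the preliminary removal of the upper dual trust terms are all due to Troffaes. His model extends the lower desirability functions of de Cooman [1]. Utkin [8] obtains finite linear programs for a related second-order model, and linear programs indexed by combinations of events go back to Hailperin [4]. Replacing a sum by its sub-sums is a standard linearisation device, and minimising over the set of models compatible with a piece of evidence is familiar from Dempster [3]. Our contribution is their use in the present proof.

Sections 2 and 3 supply the definitions. Section 4 contains the proof, followed by the dual form and two consequences. An example is worked out in Section 5, and Section 6 compares the two proofs.

## 2. Lower previsions and the conjunction rule

A *gamble* on a non-empty set $\Omega$ is a bounded real function on $\Omega$. A *coherent lower prevision* is a real functional $P$ on the set of all gambles such that

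$$
P(X)\ge\inf X,\qquad P(\lambda X)=\lambda P(X),\qquad P(X+Y)\ge P(X)+P(Y)
$$

for all gambles $X,Y$ and all $\lambda>0$. One reads $P(X)$ as a supremum buying price for $X$. The set $\mathcal P(\Omega)$ of coherent lower previsions is ordered point-wise.

Let $N=\{1,\dots,n\}$ be the set of experts. Expert $k$ is represented by the natural extension $E_k\in\mathcal P(\Omega)$ of his assessments, that is, the least coherent lower prevision compatible with them. In [7], $\Omega$ is finite and the $E_k$ are distinct and derived from finitely many assessments. We shall not need these assumptions.

The models that accept the judgements of all experts in a group $J\subseteq N$ form the set

$$
\mathcal M_J=\{P\in\mathcal P(\Omega): P\ge E_k\text{ for all }k\in J\}.
$$

We call $J$ *consistent* if $\mathcal M_J\neq\emptyset$, and write $\mathcal J$ for the collection of consistent groups. For $J\in\mathcal J$, the point-wise infimum of $\mathcal M_J$ inherits the three conditions above and dominates each $E_k$ with $k\in J$. It is therefore the least element of $\mathcal M_J$. This element is, by definition, the *conjunction* $E_J$. In particular, $\emptyset\in\mathcal J$ and $E_\emptyset(X)=\inf X$.

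## 3. The second-order model

The modeller is uncertain about a "true" model $P\in\mathcal P(\Omega)$. For each expert $k$, she gives a probability interval $[\underline t_k,\overline t_k]$ for the event $P\ge E_k$, and an interval $[\underline t'_k,\overline t'_k]$ for the event $E_k\ge P$. The end points are her lower and upper *trust*, and her lower and upper *dual trust*.

Write $I$ for the indicator of a statement. Betting on these assessments with non-negative stakes $\kappa_k,\lambda_k,\mu_k,\nu_k$ yields the gain

$$
\begin{aligned}
G_{\kappa,\lambda,\mu,\nu}(P)=\sum_{k\in N}\Big[\,&\kappa_k(I_{P\ge E_k}-\underline t_k)+\lambda_k(\overline t_k-I_{P\ge E_k})\\
&+\mu_k(I_{E_k\ge P}-\underline t'_k)+\nu_k(\overline t'_k-I_{E_k\ge P})\Big].
\end{aligned}
$$

The model is *second-order consistent* if $\sup_P G_{\kappa,\lambda,\mu,\nu}(P)\ge0$ for all non-negative stakes. Its *natural extension* to a gamble $Z$ on $\mathcal P(\Omega)$ is

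$$
\underline E(Z)=\sup\Big\{\alpha\in\mathbb R:(\exists\,\kappa,\lambda,\mu,\nu\ge0)\,(\forall P\in\mathcal P(\Omega))\ \ Z(P)-\alpha\ge G_{\kappa,\lambda,\mu,\nu}(P)\Big\}.\tag{1}
$$

We allow the value $+\infty$, so consistency need not be assumed.

The gamble $Z$ is (monotonically) *increasing* if $P\ge P'$ implies $Z(P)\ge Z(P')$. The main example is $X_*(P)=P(X)$, for a gamble $X$ on $\Omega$. The modeller's first-order aggregate is $X\mapsto\underline E(X_*)$.

## 4. Main result

**Theorem 1** (Troffaes [7, Theorem 1]). *Let $\overline t'_k=1$ for all $k\in N$. Every increasing gamble $Z$ on $\mathcal P(\Omega)$ then satisfies*

$$
\underline E(Z)=\sup\Big\{\alpha\in\mathbb R:(\exists\,\kappa,\lambda,\mu\ge0)\,(\forall J\in\mathcal J)\ \ Z(E_J)-\alpha\ge G_{\kappa,\lambda,\mu,0}(E_J)\Big\}.
$$

*Proof.* The $\nu$-terms in Eq. (1) are non-negative, so we may take $\nu=0$. For fixed $\alpha$ and $\kappa,\lambda,\mu\ge0$, the constraint at $P$ then reads

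$$
W(P)\ge\sum_{k:\,P\ge E_k}\kappa_k,\qquad\text{where}\quad W(P)=Z(P)+\sum_{k\in N}\big(\lambda_kI_{P\ge E_k}-\mu_kI_{E_k\ge P}\big)+c\tag{2}
$$

and $c$ is constant. The function $W$ is increasing, as a sum of increasing functions. For any set $\mathcal S\subseteq\mathcal P(\Omega)$ that contains all conjunctions,

$$
\begin{aligned}
\text{(2) holds for all }P\in\mathcal S
&\iff W(P)\ge\sum_{k\in J}\kappa_k\quad\text{for all }J\subseteq N\text{ and }P\in\mathcal S\cap\mathcal M_J\\
&\iff W(E_J)\ge\sum_{k\in J}\kappa_k\quad\text{for all }J\in\mathcal J.
\end{aligned}\tag{3}
$$

The first equivalence holds because a sum of non-negative terms is the largest of its sub-sums. The second holds because $W$ is increasing, and $\mathcal S\cap\mathcal M_J$ has least element $E_J$ if $J\in\mathcal J$ and is empty otherwise.

The last condition does not involve $\mathcal S$. Hence $\mathcal S=\mathcal P(\Omega)$ and $\mathcal S=\{E_J:J\in\mathcal J\}$ give the same feasible set, and so the same supremum. ∎

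### 4.1. The dual form

As in [7], the generalised conjunction rule is the dual of this finite program. We use the duality theorem of linear programming [5, Section 7.4] in the following form. For real numbers $z_J$ and $g_{iJ}$, with $i$ and $J$ ranging over finite non-empty sets,

$$
\begin{aligned}
&\sup\Big\{\alpha:(\exists\,s\ge0)\,(\forall J)\ \ z_J-\alpha\ge\sum_i s_ig_{iJ}\Big\}\\
&\qquad=\min\Big\{\sum_J\alpha_Jz_J:\ \alpha_J\ge0,\ \ \sum_J\alpha_J=1,\ \ (\forall i)\ \sum_J\alpha_Jg_{iJ}\ge0\Big\},
\end{aligned}\tag{4}
$$

where $\min\emptyset=+\infty$. No further hypothesis is needed, since the first program has the feasible point $s=0$, $\alpha=\min_Jz_J$.

**Theorem 2** (Dual form; Troffaes [7, Theorem 2]). *Let $\overline t'_k=1$ for all $k\in N$, and let $\mathcal A$ be the set of probability vectors $(\alpha_J)_{J\in\mathcal J}$ such that*

$$
\underline t_k\le\sum_{J:\,E_J\ge E_k}\alpha_J\le\overline t_k
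\qquad\text{and}\qquad
\sum_{J:\,E_k\ge E_J}\alpha_J\ge\underline t'_k
\qquad\text{for all }k\in N.\tag{5}
$$

*Every increasing gamble $Z$ on $\mathcal P(\Omega)$ then satisfies*

$$
\underline E(Z)=\min_{(\alpha_J)\in\mathcal A}\ \sum_{J\in\mathcal J}\alpha_JZ(E_J).
$$

*Moreover, the model is second-order consistent exactly when $\mathcal A\ne\emptyset$.*

*Proof.* Apply Eq. (4) to Theorem 1, with $z_J=Z(E_J)$ and $s=(\kappa,\lambda,\mu)$. The stakes $\kappa_k$, $\lambda_k$ and $\mu_k$ produce the three inequalities in Eq. (5), in that order.

By Eq. (1), second-order consistency means that $\underline E(0)\le0$. The zero gamble is increasing, so $\underline E(0)$ equals $0$ if $\mathcal A\neq\emptyset$, and $+\infty$ otherwise. ∎

### 4.2. Special case: only lower trust is assessed

The last sum in Eq. (3) runs over the members of $J$, rather than over all experts dominated by $E_J$. For a model of lower trust alone, this removes every dominance test from the constraints.

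**Corollary 1.** *Let $\overline t_k=\overline t'_k=1$ and $\underline t'_k=0$ for all $k\in N$, and let $Z$ be an increasing gamble. Then $\underline E(Z)$ is the minimum of $\sum_J\alpha_JZ(E_J)$ over all probability vectors on $\mathcal J$ such that*

$$
\sum_{J\ni k}\alpha_J\ge\underline t_k\qquad\text{for all }k\in N.
$$

*Proof.* The $\lambda$-terms and $\mu$-terms in Eq. (1) are now non-negative too, so take $\lambda=\mu=\nu=0$. The last condition in Eq. (3) becomes

$$
Z(E_J)-\alpha\ge\sum_{k\in N}\kappa_k(I_{k\in J}-\underline t_k)\qquad\text{for all }J\in\mathcal J.
$$

Now apply Eq. (4). ∎

### 4.3. Upper trust

The *upper trust* of a model $R\in\mathcal P(\Omega)$ is $\overline t(R)=-\underline E(Z_R)$, where $Z_R(P)=-I_{P\ge R}$. In general $Z_R$ is not increasing, and the calculation of $\overline t(R)$ is left open in [7]. In Eq. (2), however, this gamble just contributes one more non-negative stake on the right-hand side.

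**Corollary 2.** *Let the model be second-order consistent, with $\overline t'_k=1$ for all $k\in N$. Given $R\in\mathcal P(\Omega)$, put $E_0=R$, and let $\mathcal J_0$ be the collection of consistent subsets of $N\cup\{0\}$. Then*

$$
\overline t(R)=\max\sum_{J\in\mathcal J_0:\,E_J\ge R}\alpha_J,
$$

*where the maximum is over all probability vectors on $\mathcal J_0$ that satisfy Eq. (5), with the sums there taken over $\mathcal J_0$.*

*Proof.* Again take $\nu=0$. The constraint in Eq. (1) for $Z_R$ is

$$
W(P)\ge\sum_{k\in N\cup\{0\}:\,P\ge E_k}\kappa_k,
$$

where $\kappa_0=1$ and $W$ is the increasing function of Eq. (2) for $Z=0$. The equivalences (3) thus hold with $N\cup\{0\}$ in place of $N$, so only the constraints at $E_J$, $J\in\mathcal J_0$, are needed. Apply Eq. (4) with $z_J=-I_{E_J\ge R}$, and change sign. ∎

## 5. A numerical example

We revisit the hydrogen atom of [7, Section 7]. Here $\Omega=\{1,\dots,20\}$, and the energy is $X(\omega)=-13.6/\omega^2$. The experts' models are the least coherent lower previsions satisfying, respectively,

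$$
E_1(I_{\omega\le8})\ge0.4,\qquad E_2(I_{\omega\le3})\ge0.3,\qquad E_3(X)\ge-0.24.
$$

The trust intervals are $[0.3,0.5]$, $[0.4,0.6]$ and $[0.5,1]$. All dual trust intervals are $[0,1]$.

Experts 2 and 3 conflict. Indeed, $-X\ge1.5\,I_{\omega\le3}$, so any $P\in\mathcal M_{\{2,3\}}$ would satisfy $0=P(0)\ge P(X)+P(-X)\ge0.21$. Writing $\delta_\omega(Y)=Y(\omega)$, we see that $\delta_1$ dominates $E_1$ and $E_2$ only, and that $\delta_{20}$ dominates $E_3$ only.

To bound the aggregate from below, take $Z=X_*$, $\alpha=-6.92$, $\kappa_3=13.36$, and all other stakes zero. Then $W(P)=P(X)+13.6$. The last condition in Eq. (3) asks that $E_J(X)\ge-0.24$ if $3\in J$, and that $E_J(X)\ge\inf X$ otherwise. Both hold by definition, so $\underline E(X_*)\ge-6.92$.

Conversely, the weights $\alpha_{\{1,2\}}=\alpha_{\{3\}}=\tfrac12$ satisfy Eq. (5), which also proves second-order consistency. We have $E_{\{1,2\}}(X)\le\delta_1(X)=-13.6$. Also $E_3(X)\le-0.24$, because some mixture of $\delta_1$ and $\delta_{20}$ gives $X$ exactly that mean. Theorem 2 therefore yields $\underline E(X_*)=-6.92$, as found in [7].

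Finally, let $R=\delta_{20}$ in Corollary 2. A conjunction that dominates $R$ cannot dominate $E_2$, so such conjunctions have total weight at most $1-\underline t_2=0.6$. The feasible weights $\alpha_{\{0\}}=0.6$ and $\alpha_{\{1,2\}}=0.4$ attain this bound. Hence $\overline t(\delta_{20})=0.6$.

## 6. Discussion and conclusion

The proof in [7] is already elementary. Like ours, it rests on monotonicity and on the definition of conjunction as a least upper bound. It assigns to each $P$ the group $J=\{k:P\ge E_k\}$, which in our terms indexes the largest sub-sum. It then checks that $E_J$ exists and lies below $P$, and compares the two points three times: for $Z$, for the dual trust indicators, and for the trust indicators. The last comparison must be made in both directions, since those indicators occur with both signs.

Separating the two signs in Eq. (2) makes these comparisons unnecessary. The gamble, the upper trust terms and the lower dual trust terms merge into one increasing function, whose form plays no further part. All that remains is the pair of equivalences (3). These also describe the feasible set explicitly, which is what gives Corollary 1.

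The form of $W$ shows where the hypothesis on upper dual trust is used. A positive stake $\nu_k$ would add the decreasing term $\nu_kI_{E_k\ge P}$ to $W$, and the second equivalence could then fail. We have not treated upper dual trust below one, nor the calculation of the lower dual trust of an arbitrary model. Both also lie outside the theorems of [7].
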